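# Learning from Fuzzy Labels by Resampling: Sharp Bias Bounds and an Optimal Sampling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Resampling-based Learning (RRL) reduces learning from fuzzy labels to supervised learning: it draws a level α uniformly from (0, 1], and then a pseudo label uniformly from the α-cut. In this article we ask how much accuracy this sampling rule can lose, and whether another rule loses less. We first show that RRL can be inconsistent even under the uniform prior that was used to justify it. We then answer both questions exactly for fuzzy labels that lie between the two classical probability-possibility transforms of the conditional label distribution. This condition holds under every Schur-concave prior on the credal set. For any number $K\ge2$ of classes, the worst-case limiting excess risk of RRL is $1/3$, against $(K-1)/(2K-1)$ for optimistic risk minimization and generalized nearest neighbors. Drawing α from (0, 3/4] lowers it to $1/4$, and no algorithm can guarantee less with high probability. We also characterize the class probabilities that RRL can learn. In particular, the pignistic transform is always within total variation distance $1/e$ of the center of mass of the credal set, and this constant is sharp.

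*Key words:* Weakly Supervised Learning, Fuzzy Labels, Possibility Theory, Pignistic Transform, Minimax Risk

## 1. Introduction

In many applications, annotators can say how plausible each class is but cannot name the correct one. Learning from fuzzy labels (LFL) models such annotations as possibility distributions [3, 9]. Campagner [3] studied two established approaches to this task, optimistic generalized risk minimization (GRM) and generalized nearest neighbors (GNN), and introduced a third, RRL. The latter trains standard classifiers on pseudo labels sampled from the *pignistic transform* of each fuzzy label. It had the best average accuracy in the experiments of [3].

The available theory does not explain this advantage. Guarantees for superset and fuzzy labels typically rest on ambiguity conditions [2, 3, 4, 11]; the bound for GRM in [3], for instance, is vacuous when all classes always have positive possibility. For general credal labels, Wang and Chau [18] assume only that the labels cover the truth. They bound the excess cross-entropy with a penalty equal to the mean diameter of the labels times the range of the predicted log-probabilities. These results do not tell us which way of using a fuzzy label is best.

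The sampling rule of RRL is justified in [3, Theorem 3.4] by identifying the pignistic transform with the center of mass of the credal set. This description goes back to [7] and remains in use [1], but the two points are different in general. In game theory they are known as the Shapley value [10] and the core-center [8] of an airport game. Several notions of center are compared in [14], and allocation rules for airport games are ranked in the Lorenz order in [15]. To our knowledge, neither the largest possible size of the discrepancy nor its cost in learning has been determined.

In this article we address this gap. We consider *faithful* fuzzy labels, which rank the classes correctly and lie between the two classical transforms [5, 6] of the label distribution. We prove that:

1. fuzzy labels are faithful under every Schur-concave prior on the credal set, including the uniform one;
2. the possible pairs of true and pseudo label distributions form an explicit polytope, which gives sharp bounds on the bias of RRL: $1/e$ in total variation, Euler's constant in log-loss, and $7/54$ in Brier score;
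3. the worst-case limiting excess 0-1 risk is $1/3$ for RRL and $(K-1)/(2K-1)$ for GRM and GNN, so that RRL has the better guarantee for every $K\ge3$;
4. drawing α from (0, 3/4] achieves $1/4$, which is optimal among all learning algorithms.

## 2. Background

### 2.1. Possibility Theory and Credal Sets

Let $Y=[K]=\{1,\dots,K\}$, with $K\ge2$. We write $e_k$ for the point mass at $k$, $u_k$ for the uniform distribution on $[k]$, and $H_k=\sum_{l=1}^k1/l$.

**Definition 2.1.** A *fuzzy label* is a map $\pi:Y\to[0,1]$ with maximum 1. Its α-cut is $\pi^\alpha=\{y:\pi(y)\ge\alpha\}$. Its *credal set* $C(\pi)$ consists of the distributions $P$ with $P(A)\le\max_{y\in A}\pi(y)$ for all nonempty $A\subseteq Y$. Its *pignistic transform* $p_\pi$ is the law of a uniform element of $\pi^\alpha$, where α is uniform on (0, 1].

If $\pi_1\ge\dots\ge\pi_K$, then $P\in C(\pi)$ iff $\sum_{i\ge k}P_i\le\pi_k$ for all $k$.

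In the opposite direction, a distribution with $c_1\ge\dots\ge c_K$ has two classical representations as a fuzzy label:

$$\underline\pi_k=\sum_{i\ge k}c_i,\qquad \overline\pi_k=\sum_i\min\{c_i,c_k\}=\underline\pi_k+(k-1)c_k. \tag{1}$$

The first is the *maximally specific* transform [5, 7], whose inverse is the inner approximation studied in [13]. The second is the *antipignistic* transform [6], which inverts $\pi\mapsto p_\pi$.

We also need some notions of majorization [12]. A distribution $q$ is *majorized* by $q'$ if, for each $a$, the $a$ largest entries of $q$ sum to no more than those of $q'$. By Rado's theorem, this holds iff $q$ is a convex combination of permutations of $q'$. A function $f$ is *Schur-concave* if $f(q)\ge f(q')$ whenever $q$ is majorized by $q'$. Every symmetric log-concave density is Schur-concave, including the uniform one and the symmetric Dirichlet densities with parameter at least 1.

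### 2.2. Learning from Fuzzy Labels

A data-generating distribution $\tilde m$ produces triples $(x,y,\pi)$, of which the learner sees only $(x,\pi)$. The true risk of a classifier is $L(h)=\Pr(h(x)\ne y)$, and $L^*$ is its minimum over all measurable classifiers.

**Definition 2.2.** A *score* σ assigns a vector $\sigma_\pi\in[0,1]^Y$ to each fuzzy label. The corresponding *surrogate risk* is $L^\sigma(h)=\mathbb E[1-\sigma_\pi(h(x))]$.

Optimistic GRM with the 0-1 loss minimizes the empirical version of $L^\sigma$ for $\sigma_\pi=\pi$ [3]; we call this score opt. GNN averages the same score over neighbors. By Stone's theorem [17], on $\mathbb R^d$ it asymptotically minimizes $L^{\rm opt}$ when the number of neighbors diverges sublinearly in the sample size.

The base classifiers of RRL are trained on labels drawn from $p_\pi$, and their risk on such labels is $L^p$. Thus, RRL with a consistent base learner asymptotically minimizes $L^p$. Voting does not affect this, since a plurality vote has at most $K$ times the average excess risk of its members.

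We denote the conditional laws of the true label and of the pseudo label by

$$\eta(x)=\tilde m(\cdot\mid x),\qquad \rho(x)=\mathbb E[p_\pi\mid x].$$

## 3. Learning from Faithful Fuzzy Labels

In Section 3.1 we introduce our assumption on the annotator. Sections 3.2 and 3.3 determine the bias of the existing methods, and Section 3.4 gives an optimal one.

### 3.1. Faithful Fuzzy Labels

Suppose that, given $(x,\pi)$, a distribution $P$ is drawn uniformly from $C(\pi)$ and then $y\sim P$. In this case $\tilde m(\cdot\mid x,\pi)$ is the center of mass of $C(\pi)$. RRL can be inconsistent already in this model.

**Example 3.1.** Let $\pi=(1,1,\frac12)$. Then $P_3$ has density proportional to $1-t$ on $[0,\frac12]$, so the center of mass is $(7,7,4)/18$. By contrast, $p_\pi=(5,5,2)/12$.

Let the feature space be a single point. Observe π with probability $5/6$, and the precise label 3 otherwise. Then $\eta=(35,35,38)/108$ and $\rho=(25,25,22)/72$. The most probable class is the least probable pseudo label.

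We will bound this effect under a condition that does not mention a prior.

**Definition 3.1 (Faithfulness).** A pair $(\pi,c)$, where $c$ is a distribution on $Y$, is *faithful* if the classes can be numbered so that both vectors are non-increasing and

$$\underline\pi_k\le\pi_k\le\overline\pi_k\qquad\text{for all }k, \tag{2}$$

with the bounds given by Eq. (1). The distribution $\tilde m$ is faithful if $(\pi,\tilde m(\cdot\mid x,\pi))$ is almost surely faithful.

Intuitively, the first inequality is calibration, since it says that $c\in C(\pi)$. The second limits how vague the annotator may be. Some such limit is necessary, because the uninformative label $\pi\equiv1$ is calibrated for every $c$. A faithful annotator may use either classical transform, or any order-preserving compromise between them, and may change this choice from one instance to the next.

**Proposition 3.1.** *Let $f\ge0$ be Schur-concave on the simplex of distributions over the support of π. Let $P$ have density proportional to $f$ on $C(\pi)$. Then $(\pi,\mathbb EP)$ is faithful.*

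*Proof.* Classes outside the support satisfy (2) trivially, so we discard them. If one class remains, there is nothing to prove. Otherwise, sort π and let $c=\mathbb EP$ and $T_k=\sum_{i\ge k}P_i$. Since $T_k\le\pi_k$, the first inequality in (2) holds.

When $P_k<P_{k+1}$, exchanging these two coordinates lowers $T_{k+1}$ and fixes the other tail sums. The exchange therefore stays in $C(\pi)$, and it preserves volume and $f$. Hence $c_k\ge c_{k+1}$.

For the second inequality, fix $k$, let $t=\pi_k$, and define

$$Q_i=\min\{T_i,t\}-\min\{T_{i+1},t\}.$$

Then $\sum_iQ_i=t$, and $Q_i=P_i$ for $i\ge k$. It suffices to prove that $\mathbb EQ_i\le c_k$ for each $i<k$, since summing then gives $t\le(k-1)c_k+\sum_{i\ge k}c_i$.

Fix $i<k$ and let $a=(T_i-t)^+$. Define $P'$ by

$$P'_i=a+P_k,\qquad P'_k=P_i-a,$$

leaving the other coordinates unchanged. On each line parallel to $e_i-e_k$, the value $a$ is constant and this map is a reflection. It therefore preserves volume.

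Suppose that $P\in C(\pi)$ and $Q_i>P_k$. Then $T_{i+1}<t$, so $P'_k=Q_i>0$. The only tail sums that change are those with $i<l\le k$, and they satisfy

$$T'_l\le T'_{i+1}=\min\{T_i,t\}-P_k\le t\le\pi_l.$$

Thus $P'\in C(\pi)$ and $Q'_i=P_k$, which gives $P'_k-Q'_i=Q_i-P_k$. Moreover, $P'_i$ and $P'_k$ lie in $[P_k,P_i]$ and sum to $P_i+P_k$. So $P'$ is majorized by $P$, and $f(P')\ge f(P)$.

Changing variables yields $\mathbb E(Q_i-P_k)^+\le\mathbb E(P_k-Q_i)^+$, as required. □

**Remark 3.1.** The proof of [3, Theorem 3.4] writes only the constraints $P(y)\le\pi(y)$, whereas we use the standard credal set of [7]. The two sets coincide in Example 3.1. With the singleton constraints alone, the center of mass can be at total variation distance arbitrarily close to 1 from $p_\pi$. Indeed, take $\pi=(1,t,\dots,t)$ with $t=K^{-1/2}$. A uniform point of the simplex violates these constraints with probability at most $K(1-t)^{K-1}\to0$. The center of mass then gives class 1 probability $O(1/K)$, while $p_\pi(1)\ge1-t$.

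The following family will be extremal throughout.

**Example 3.2 (Staircases).** The *$k$-staircase* is the label $\pi_i=(k-i+1)^+/k$, paired with $c=u_k$. It is faithful, and its pignistic transform is

$$\omega_k=\frac1k\sum_{l=1}^ku_l,\qquad \omega_k(i)=\frac1k\sum_{l=i}^k\frac1l.$$

It is also a limit of the pairs in Proposition 3.1: take $f$ to be the indicator of a small ball around $u_k$.

Our proofs use three random ranks associated with a sorted faithful pair. Setting $c_{K+1}=0$, let:

- $J$ have the law $\Pr(J=k)=k(c_k-c_{k+1})$;
- $U$ be uniform on $[J]$, given $J$;
- $V=|\pi^\alpha|$, with α uniform on (0, 1], so that $V\ge k$ iff $\alpha\le\pi_k$.

Then $c=\mathbb Eu_J$ and $p_\pi=\mathbb Eu_V$. The three terms of (2) are $\Pr(U\ge k)$, $\Pr(V\ge k)$ and $\Pr(J\ge k)$, respectively. Consequently,

$$\mathbb Ef(J)\le\mathbb Ef(V)\le\mathbb Ef(U)\qquad\text{for every non-increasing }f. \tag{3}$$

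We will also use two elementary inequalities. They follow by checking $k\le3$ and then comparing increments:

$$H_{k-1}\le\frac k2\quad(k\ge1),\qquad H_{k-1}-\frac12\le\frac k3\quad(k\ge2). \tag{4}$$

**Definition 3.2 (Bias).** The *bias* $B_K(\sigma)$ is the supremum of $L(h)-L^*$ over all faithful distributions with $K$ classes and all minimizers $h$ of $L^\sigma$.

**Lemma 3.1.** *Let $r\in[0,1]$. Suppose that, for every faithful pair and all classes $y,z$,*

$$\big|c(y)-c(z)-(1-r)\big(\sigma_\pi(y)-\sigma_\pi(z)\big)\big|\le r. \tag{5}$$

*Then, for every faithful $\tilde m$ and all classifiers $h,h'$,*

$$L(h)-L(h')\le r+(1-r)\big(L^\sigma(h)-L^\sigma(h')\big). \tag{6}$$

*In particular, $B_K(\sigma)\le r$.*

*Proof.* Apply (5) with $c=\tilde m(\cdot\mid x,\pi)$, $y=h'(x)$ and $z=h(x)$, and take expectations. □

All our lower bounds use a one-point feature space. Those in Theorems 3.2 and 3.3 do not depend on how ties are broken: giving an arbitrarily small extra probability to the precise label of the bad class makes it the unique minimizer.

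### 3.2. Learning-theoretic Properties of RRL

Let $\mathcal R_K$ be the convex hull of the pairs obtained from $(u_k,\omega_k)$, $1\le k\le K$, by applying the same permutation of $Y$ to both components.

**Theorem 3.1 (Characterization of the Pseudo Label Distribution).** *Every faithful pair satisfies $(c,p_\pi)\in\mathcal R_K$. Hence, for faithful $\tilde m$, $(\eta(x),\rho(x))\in\mathcal R_K$ almost surely. Conversely, every point of $\mathcal R_K$ arises in this way.*

*Proof.* Sort the pair. By (1) and (2), we can write $\pi_l=\overline\pi_l-\theta_l(l-1)c_l$ with $\theta_l\in[0,1]$. Summation by parts, together with the identity $(l-1)(u_{l-1}-u_l)=u_l-e_l$, gives

$$p_\pi-c=\mathbb Eu_V-\mathbb Eu_J=\sum_{l\ge2}(\overline\pi_l-\pi_l)(u_{l-1}-u_l)=\sum_l\theta_lc_l(u_l-e_l).$$

Thus $p_\pi=\sum_lc_lM_l$, where $M_l=(1-\theta_l)e_l+\theta_lu_l$. It follows that

$$(c,p_\pi)=\mathbb E(u_J,q_J),\qquad\text{where } q_k=\frac1k\sum_{l\le k}M_l.$$

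Each $q_k$ is supported on $[k]$. Let $A\subseteq[k]$ have $a\ge1$ elements. For $l\in A$, we use $M_l(A)\le1$. If $l$ is the $n$-th smallest element of $[k]\setminus A$, then

$$M_l(A)\le\frac{|A\cap[l]|}{|A\cap[l]|+n}\le\frac a{a+n}.$$

Therefore

$$q_k(A)\le\frac1k\sum_{l=1}^k\min\{1,a/l\}=\omega_k([a]).$$

So $q_k$ is majorized by $\omega_k$. By Rado's theorem, it is a convex combination of images of $\omega_k$ under permutations of $[k]$. These permutations fix $u_k$, which proves the first claim.

The second claim follows by taking conditional expectations, since $\mathcal R_K$ is compact and convex. For the converse, mix permuted staircases with the prescribed weights. □

Intuitively, the proof shows that resampling acts as a specific kind of label noise. The true label is either kept, or replaced by a uniform draw from the classes ranked at least as high.

For a convex $\varphi:(0,\infty)\to\mathbb R$, let

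$$D_\varphi(\eta,\rho)=\sum_{y:\eta(y)>0}\eta(y)\,\varphi\big(\rho(y)/\eta(y)\big).$$

**Corollary 3.1.** *Every $(\eta,\rho)\in\mathcal R_K$ satisfies*

$$D_\varphi(\eta,\rho)\le\int_0^\infty\varphi(t)e^{-t}\,dt. \tag{7}$$

*In particular, $\mathrm{TV}(\eta,\rho)\le1/e$ and $\mathrm{KL}(\eta\,\|\,\rho)\le\gamma$, where $\gamma=0.5772\ldots$ is Euler's constant. Furthermore, $\|\eta-\rho\|_2^2\le7/54$, with equality at $(u_3,\omega_3)$.*

*Proof.* The two components of each generator of $\mathcal R_K$ have the same support, and all the quantities above are jointly convex. It therefore suffices to consider $(u_k,\omega_k)$.

The number $k\omega_k(i)=\sum_{l=i}^k1/l$ is the mean of the $i$-th largest of $k$ independent standard exponential variables. Applying Jensen's inequality and averaging over $i$ gives (7). The choices $\varphi(t)=(t-1)^+$ and $\varphi(t)=-\ln t$ give $1/e$ and γ.

Since $\langle u_a,u_b\rangle=1/\max\{a,b\}$, we have $\|\omega_k\|_2^2=(2k-H_k)/k^2$, and hence

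$$\|\omega_k-u_k\|_2^2=\frac{k-H_k}{k^2}.$$

This equals $0$, $1/8$ and $7/54$ for $k=1,2,3$. For $k\ge4$ it is at most $(k-2)/k^2\le1/8$. □

Thus, predicting $\rho(x)$ has excess log-loss at most γ and excess Brier score at most $7/54$, whatever the number of classes. The next result shows that (7) cannot be improved even under the uniform prior.

**Proposition 3.2.** *Let $c_\pi$ be the center of mass of $C(\pi)$. For every convex φ, the supremum of $D_\varphi(c_\pi,p_\pi)$ over all $K$ and π equals the right-hand side of (7).*

*Proof.* The upper bound follows from Proposition 3.1, Theorem 3.1 and Corollary 3.1.

For the lower bound, let π be the $K$-staircase label and let $S_k=P_1+\dots+P_k$. Then $C(\pi)$ is defined by $S_k\ge k/K$ for all $k$. Every distribution has a cyclic shift in $C(\pi)$, obtained by starting just after an index that minimizes $S_k-k/K$. So $C(\pi)$ occupies at least a fraction $1/K$ of the simplex.

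For a uniform point of the simplex and $k<K$, $S_k$ is distributed as the $k$-th smallest of $K-1$ independent uniform variables. Hoeffding's inequality gives $\Pr(S_k>k/K+\epsilon)\le e^{-2(K-1)\epsilon^2}$. Conditioning on $C(\pi)$, and using that $c_\pi$ is non-increasing, we obtain

$$\mathrm{TV}(c_\pi,u_K)=\max_k\big(c_\pi([k])-k/K\big)\le\epsilon+Ke^{-2(K-1)\epsilon^2}$$

for every $\epsilon>0$. Hence, as $K\to\infty$, the step functions $t\mapsto Kc_\pi(\lceil Kt\rceil)$ tend to 1 in $L^1(0,1)$. The step functions $t\mapsto K\omega_K(\lceil Kt\rceil)$ tend pointwise to $-\ln t$.

Subtracting a supporting affine function from φ shifts both sides of (7) equally, so we may assume $\varphi\ge0$. Along an almost everywhere convergent subsequence, Fatou's lemma gives

$$\liminf D_\varphi(c_\pi,p_\pi)\ge\int_0^1\varphi(-\ln t)\,dt=\int_0^\infty\varphi(t)e^{-t}\,dt.\qquad\square$$

We now turn to classification.

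**Theorem 3.2 (Bias of RRL).** *The score $p$ satisfies (6) with $r=1/3$, and $B_K(p)=1/3$ for every $K\ge2$.*

*Proof.* By Theorem 3.1, it suffices to check (5) at $(u_k,\omega_k)$. If both classes lie outside $[k]$, its left-hand side vanishes. If both lie in $[k]$, it is at most $\frac23H_{k-1}/k\le\frac13$, by (4).

If exactly one class $y$ lies in $[k]$, we must bound $|\frac1k-\frac23\omega_k(y)|$, where $1/k^2\le\omega_k(y)\le H_k/k$. We have

$$\frac1k-\frac2{3k^2}=\frac13-\frac{(k-1)(k-2)}{3k^2}\le\frac13,\qquad \frac{2H_k}{3k}-\frac1k\le\frac{2H_{k-1}}{3k}\le\frac13.$$

For the lower bound, observe the 2-staircase with probability $2/3$ and the precise label 2 otherwise. On the first two classes, $\rho=(\frac12,\frac12)$ and $\eta=(\frac13,\frac23)$. Predicting class 1 minimizes $L^p$ and has excess risk $1/3$. □

### 3.3. Generalized Risk Minimization and Instance-based Models

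For a sorted faithful pair and ranks $i<j$, define

$$g(v)=u_v(i)-u_v(j)=\frac{\mathbb 1\{i\le v<j\}}{v},\qquad\text{so that }c_i-c_j=\mathbb Eg(J). \tag{8}$$

**Theorem 3.3 (Bias of GRM and GNN).** *The score* opt *satisfies (6) with $r=(K-1)/(2K-1)$, and $B_K(\mathrm{opt})=r$.*

*Proof.* Let $\lambda=1-r$, so that $r=\lambda(K-1)/K$. By (2),

$$\Pr(U\ge i)-\Pr(J\ge j)\le\pi_i-\pi_j\le\Pr(J\ge i)-\Pr(U\ge j).$$

Conditioning on $J$, write these two bounds as $\mathbb Ea(J)$ and $\mathbb Eb(J)$, where:

| | $g(k)$ | $a(k)$ | $b(k)$ |
|---|---|---|---|
| $k<i$ | $0$ | $0$ | $0$ |
| $i\le k<j$ | $1/k$ | $(k-i+1)/k$ | $1$ |
| $k\ge j$ | $0$ | $-(i-1)/k$ | $(j-1)/k$ |

In the second row, $g-\lambda a\le(1-\lambda)/k\le r$ and $\lambda b-g\le\lambda-\lambda/K=r$. In the other two rows, both differences are at most $\lambda(K-1)/K=r$. Taking expectations proves (5).

For the lower bound, observe the $K$-staircase with probability λ and the precise label $K$ otherwise. Classes 1 and $K$ both have the largest mean possibility, namely $\lambda=\lambda/K+r$. However, $\eta(K)-\eta(1)=r$. □

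Thus, the bias of GRM and GNN increases to $1/2$ with the number of classes, while that of RRL stays at its binary value. Reweighting the levels α in the optimistic loss amounts to applying a non-decreasing function to π, and this cannot close the gap.

**Proposition 3.3.** *If $\sigma_\pi(y)=\psi(\pi(y))$ for a non-decreasing ψ, then $B_K(\sigma)\ge(K-1)/(2K)$.*

*Proof.* With probability $1/2$, use the $K$-staircase. Otherwise, use the faithful pair supported on $\{1,K\}$ with $\pi(K)=1$, $\pi(1)=1/K$ and $c(1)=1/(2K)$. Classes 1 and $K$ both have the largest mean score, $(\psi(1)+\psi(1/K))/2$. However, $\eta(K)-\eta(1)=(K-1)/(2K)$. □

### 3.4. An Optimal Resampling Rule

We first give a lower bound that applies to every method.

**Theorem 3.4 (Lower Bound).** *For every learning algorithm, possibly randomized, and every sample size, there is a faithful distribution on which its output $\hat h$ satisfies $L(\hat h)-L^*\ge1/4$ with probability at least $1/2$.*

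*Proof.* Use two classes, and observe the labels $(1,\frac12)$ and $(\frac12,1)$ with equal probability. Under $\tilde m_1$, pair them with $(\frac34,\frac14)$ and $(\frac12,\frac12)$, respectively. Under $\tilde m_2$, pair them with $(\frac12,\frac12)$ and $(\frac14,\frac34)$.

Both distributions are faithful, and the learner's observations have the same law under each. Their class probabilities are $(\frac58,\frac38)$ and $(\frac38,\frac58)$. For some $i\in\{1,2\}$, the algorithm predicts $i$ with probability at most $1/2$. Under $\tilde m_i$, every other prediction has excess risk at least $1/4$. □

Intuitively, $1/4$ is the price of not knowing which of the two transforms in (1) the annotator used. Changing one constant in RRL is enough to attain this bound, for any number of classes.

**Algorithm 1** Truncated resampling.

```
procedure TRUNCATED_RESAMPLING(S: imprecise dataset, A: supervised learner)
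    T ← empty dataset
    for all (x, π) in S do
        draw α uniformly from (0, 3/4]
        draw y' uniformly from the α-cut of π
        add (x, y') to T
    end for
    return A(T)
end procedure
```

Let $s_\pi$ be the law of the pseudo label in Algorithm 1. The same sampler can be used inside each bootstrap round of RRL, at no extra cost.

**Theorem 3.5 (Optimality of Truncated Resampling).** *For every $K\ge2$, every faithful distribution and all classifiers $h,h'$,*

$$L(h)-L(h')\le\frac14+\frac34\big(L^s(h)-L^s(h')\big).$$

*Moreover, $B_K(s)=1/4$.*

*Proof.* Fix a sorted faithful pair and ranks $i<j$, and let $g$ be as in (8). Keeping α uniform on (0, 1], set

$$D=c_i-c_j=\mathbb Eg(J)\ge0,\qquad G=\tfrac34\big(s_\pi(i)-s_\pi(j)\big)=\mathbb E\big[g(V)\mathbb 1\{\alpha\le\tfrac34\}\big].$$

By Lemma 3.1, it suffices to show that $|D-G|\le1/4$. We use the non-increasing functions

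$$f_a(v)=\frac{\mathbb 1\{v<j\}}{\max\{v,a\}}.$$

*Upper bound on $D-G$.* Let $\beta=\min\{\pi_i,\frac34\}$. We have $f_i(v)=g(v)+\mathbb 1\{v<i\}/i$ and $f_i\le1/i$. By (3),

$$G=\mathbb E\big[f_i(V)\mathbb 1\{\alpha\le\beta\}\big]\ge\mathbb Ef_i(J)-\frac{1-\beta}{i}=D-\frac{\overline\pi_i-\beta}{i}.$$

If $\beta=3/4$, the last fraction is at most $1/4$. Otherwise $\beta=\pi_i\ge\underline\pi_i$. Since $c_i\le1/i$, the fraction is then at most $(i-1)c_i/i\le(i-1)/i^2\le1/4$.

*Upper bound on $G-D$.* We distinguish three cases.

(a) Suppose that $g(V)\le1/3$ for all $\alpha\le3/4$. Then $G\le1/4$, and the bound follows from $D\ge0$.

(b) Suppose that $i=1$ and $\pi_2<3/4$. Then $g$ is non-increasing, and $g(V)=1$ for $\alpha>3/4$. By (3),

$$G=\mathbb Eg(V)-\tfrac14\le\mathbb Eg(U)-\tfrac14.$$

Also, $g(U)-g(J)\le\mathbb 1\{U<J\}/U$. Given $J=k$, the right-hand side has mean $H_{k-1}/k\le1/2$. Hence $G-D\le1/4$.

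(c) Suppose that neither (a) nor (b) applies. Some $\alpha\le3/4$ has $g(V)>1/3$, so that $V\le2$ and $i\le V<j$. The value $V=1$ would imply (b), so $V=2$. Therefore $i\le2<j$ and $\pi_3<3/4$.

Now let $\beta=\min\{\pi_2,\frac34\}$. Then

$$G=\mathbb E\big[f_2(V)\mathbb 1\{\alpha\le\beta\}\big].$$

For $i=2$ this is the identity used above. For $i=1$ it holds because $\pi_2\ge3/4$, so that $V\ge2$ whenever $\alpha\le3/4$.

Since $\beta\ge\pi_3$, every $\alpha>\beta$ has $V\le2$, and thus $f_2(V)=1/2$. By (3),

$$G=\mathbb Ef_2(V)-\frac{1-\beta}2\le\mathbb Ef_2(U)-\frac{1-\beta}2.$$

Given $J=1$, we have $f_2(U)-g(J)\le1/2$. Given $J=k\ge2$, we have $g(k)=f_2(k)$, so

$$f_2(U)-g(J)\le\frac{\mathbb 1\{U<k\}}{\max\{U,2\}}.$$

The right-hand side has mean $(H_{k-1}-\frac12)/k\le1/3$, by (4). Finally, $\Pr(J=1)=1-\overline\pi_2\le1-\pi_2\le1-\beta$. Combining these bounds,

$$G-D\le\frac13+\frac{1-\beta}6-\frac{1-\beta}2=\frac\beta3\le\frac14.$$

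This proves the inequality, and so $B_K(s)\le1/4$. The two distributions in the proof of Theorem 3.4 have the same surrogate minimizers, which gives equality. □

**Corollary 3.2.** *Let $\mathcal H$ have Natarajan dimension $d$. Run Algorithm 1 on $m$ i.i.d. examples from a faithful distribution, with empirical risk minimization over $\mathcal H$ as the supervised learner. With probability at least $1-\delta$,*

$$L(\hat h)-\inf_{h\in\mathcal H}L(h)\le\frac14+O\left(\sqrt{\frac{d\ln K+\ln(1/\delta)}{m}}\right).$$

*Proof.* The pseudo-labeled examples are i.i.d., and the 0-1 risk under their law is $L^s$. The multiclass fundamental theorem [16, Theorem 29.3] bounds $L^s(\hat h)-\inf_{\mathcal H}L^s$ by the displayed $O(\cdot)$ term, with probability at least $1-\delta$. The result follows from Theorem 3.5. □

This bound contains no ambiguity parameter. By Theorem 3.4, applied with $\mathcal H$ containing the constant classifiers, no algorithm can replace $1/4$ by a smaller constant when $\delta<1/2$.

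**Remark 3.2.** No other truncation level is optimal. Suppose that α is drawn uniformly from $(0,a]$.

- If $a<3/4$, take $\pi=(1,a)$ and $c=(1-a/2,a/2)$. The two scores tie, and class 2 has excess risk $1-a>1/4$.
- If $a>3/4$, observe the precise label 2 with probability $q=(2a-1)/(4a-1)$, and the 2-staircase otherwise. The mean scores tie, and class 1 has excess risk $q>1/4$.

## 4. Conclusion

In this article we determined what is lost by resampling faithful fuzzy labels. The pignistic transform is not the center of mass of the credal set, and RRL can be inconsistent as a result. Nonetheless, its bias obeys sharp bounds that do not depend on the number of classes. In terms of worst-case limiting excess 0-1 risk, the methods compare as follows.

| Method | Bias |
|---|---|
| Optimistic GRM and GNN | $(K-1)/(2K-1)$ |
| RRL, with $\alpha\in(0,1]$ | $1/3$ |
| Truncated resampling, with $\alpha\in(0,3/4]$ | $1/4$ (optimal) |

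The following problems remain open.

- Our comparison is worst-case. If the annotator always uses the antipignistic transform, then RRL is unbiased and truncation can hurt. Experiments are needed to determine which rule suits real annotators.
- Theorem 3.4 concerns high-probability guarantees. For the expected excess risk of randomized algorithms, its proof gives only $1/8$, and the optimal constant in $[1/8,1/4]$ remains to be found.
- Corollary 3.1 and Proposition 3.2 determine the bias of RRL for the log-loss and the Brier score, but they do not identify the optimal sampling rules for these losses.
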